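\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]

\title{Joint Family-wise Error Control in Sublinear Time per Resample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint testing procedures obtain adjusted \emph{p}-values by generating $B$ null images of $V$ voxels from $n\le V$ subjects, at a cost of order $nVB$.
We show that the work per resample need not be proportional to $V$, whatever the correlation between voxels.
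The method is a bootstrap sample with signed weights, in which most resamples are evaluated at only a small fraction of the voxels.
For the Gaussian parametric bootstrap with a fixed number of tested coefficients and $B=V^b$, $0<b\le1$, all single-step adjusted \emph{p}-values can be estimated with mean squared error at most $1/B$ in expected time $O(nV^{1+b-cb^2})$, where $c>0$ is a small absolute constant.
The gain is larger and explicit for bounded statistics of the part of the image above a threshold $\sqrt{(2-o(1))\log V}$, such as the step-down \emph{p}-values of voxels near or above the Bonferroni threshold.
Unbiased estimates with variance at most $1/B$ then take time $nV^{1+o(1)}$ for $B=V^{1/4}$ and $nV^{5/4+o(1)}$ for $B=V$.
For sign flipping, if each subject contributes a fraction $o(1/\log V)$ of each voxel's sum of squares, these two running times allow $B$ to be $n$ times larger.
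The bounds are asymptotic and their constants are large.

\medskip\noindent Hypothesis testing; FWE control; Monte Carlo; Neuroimaging
\end{abstract}

\section{Introduction}

A voxel-wise analysis fits the same linear model at each of $V$ locations in an image.
Joint testing procedures control the family-wise error rate (FWER) of the resulting tests by comparing each statistic with a resampling distribution of the maximum \citep{westfall}.
They adapt to any correlation between voxels, and evaluations on real data have favored resampling over random field approximations \citep{eklund}.

Their drawback is computing time.
\citet{vandekar} introduced the parametric bootstrap joint (PBJ) procedure to reduce it.
By drawing the null statistics directly, they shortened an analysis with $V=127{,}756$ voxels and $B=10{,}000$ resamples from 69.2 hours to 5.9 hours.
With $n$ subjects, the cost is still of order $nVB$.

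Other accelerations reduce the factor $n$, reduce the number of resamples needed for very small \emph{p}-values, or rely on a model for the images.
The product $VB$ looks harder to avoid.
The maximum of a null image may occur anywhere, and the values at some voxels need not say anything about the others.
We know of no earlier method that is provably accurate for arbitrary correlation matrices of unrestricted rank and uses $O(V^{1-c})$ voxel evaluations per resample.

We give such a method, with two guarantees.
The first applies to the single-step PBJ procedure with any correlation matrix and any observed statistics.
For example, it attains the mean squared error $1/V$ in time $O(nV^{2-c})$, where direct resampling takes time of order $nV^2$.
The second applies to any bounded statistic of the voxels above a threshold of order $\sqrt{\log V}$, and has explicit exponents.
Near the Bonferroni threshold, it reduces the same task to time $nV^{5/4+o(1)}$.
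It also attains variance $V^{-1/4}$ in time $nV^{1+o(1)}$, which is almost the time needed to read the data.

The method writes a null image as a sum of $K$ independent parts.
If $M$ copies of each part are stored, there are $M^K$ ways to add them, and the combinations that make a given voxel large can be listed quickly.
These combinations are strongly dependent, so their average may be no better than $M$ resamples.
We remove this loss with signed correction terms.
The corrections that need many new draws are those in which most parts of the image are already known, so the new draws need to be evaluated at only a few voxels.

Section \ref{sec:overview} describes the joint procedures and earlier ways to accelerate them.
Section \ref{sec:signed} states the theorems and the procedures behind them.
Section \ref{sec:discussion} discusses limitations.
The proofs are in the Supplement.

\section{Overview of Joint Testing Procedures and Their Cost}
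\label{sec:overview}

\subsection{Null images and adjusted \emph{p}-values}

Consider the model $Y_v=X_0\alpha_v+X_1\beta_v+\epsilon_v$ for $v=1,\ldots,V$, where $Y_v\in\R^n$ and the hypotheses are $\beta_v=0\in\R^m$.
Throughout, $m$ is fixed, $2\le n\le V$, $L=\log V$, and $|\cdot|$ denotes the Euclidean norm.

\begin{definition}[Null image]
Given unit vectors $u_1,\ldots,u_V\in\R^n$ and an $n\times m$ random matrix $\xi$, the \emph{null image} is $Z_v=\xi^Tu_v\in\R^m$, $v\le V$.
The multipliers are \emph{Gaussian} if the entries of $\xi$ are independent standard normal.
They are \emph{signs} if $m=1$ and the entries are independent and uniform on $\{-1,1\}$.
\end{definition}

The PBJ procedure uses Gaussian multipliers and takes $u_v$ to be the normalized residual vector of the full model.
Then $(|Z_v|^2)_{v\le V}$ has the diagonal Wishart distribution of \citet{vandekar}.
The observed statistic $z_v$ is the square root of the F-statistic after its transformation to the $\chi^2_m$ scale.

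The one-sample sign-flipping procedure uses signs, with $u_v=Y_v/|Y_v|$ and $z_v=|\sum_iu_{vi}|$.
It controls the FWER strongly in finite samples when the subjects' error images are independent and centrally symmetric \citep{romano}.

Label the voxels so that $z_1\le\cdots\le z_V$.
With infinitely many resamples, the single-step and step-down adjusted \emph{p}-values are
\begin{equation}\label{eq:pvalues}
\tilde p_v=\P\Big(\max_{w\le V}|Z_w|\ge z_v\Big),
\qquad
\tilde p^{\,\mathrm{sd}}_v=\max_{k\ge v}\,\P\Big(\max_{w\le k}|Z_w|\ge z_k\Big).
\end{equation}
Our problem is to compute these numbers.
The data are held fixed, so probabilities refer to the multipliers and to the algorithm, except in statements about the FWER.

\begin{definition}[Suprathreshold statistic]
The \emph{pattern} of a null image at threshold $t$ is $\Gamma=\{(v,Z_v):|Z_v|>t\}$.
A \emph{suprathreshold statistic} is a measurable function $f$ of patterns with $|f|\le1$ and $f(\emptyset)=0$.
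\end{definition}

When $z_v>t$, every probability in \eqref{eq:pvalues} has the form $\E f(\Gamma)$.
So do the upper tail probabilities of the number of exceedances, and of the largest cluster extent or mass at cluster-forming threshold $t$ \citep{spbj}.
Averaging $B$ independent resamples estimates a probability $p$ with variance $p(1-p)/B$.
We therefore use mean squared error $1/B$ as the standard of accuracy for $B$ resamples.
The two agree up to a constant when $p$ is near a fixed significance level.

We count real arithmetic operations, comparisons, memory accesses and random draws at unit cost.
Implied constants may depend on fixed parameters, but not on $n$, $V$ or the data.
A bound $V^{x+o(1)}$ means that for each fixed $\eta>0$ some algorithm attains $O(V^{x+\eta})$.

\subsection{Existing accelerations}

Fast transforms can remove most of the factor $n$ for permutation statistics \citep{droz} and for structured quasi-Monte Carlo points \citep{kuo}.
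Fast matrix multiplication also reduces this factor, and grouping subjects into bins reduces the cost of a permutation for other statistics \citep{cheap}.
Any method that forms $B$ complete images still takes at least $VB$ operations.

Importance sampling for unions of events gives good relative accuracy when $p$ is very small \citep{klm,naiman,owen}.
At a fixed significance level, its general guarantees still require order $VB$ voxel evaluations.
\citet{meka} gives a deterministic approximation to the expected maximum, in polynomial time for fixed accuracy.

The closest work in aim is that of \citet{hinrichs}.
They evaluate each permutation at a sample of voxels and fill in the rest by matrix completion, relying on a model of low rank plus a small residual.
\citet{winkler} compare this method with tail approximations and other shortcuts.
Table \ref{tab:costs} summarizes the bounds proved here, none of which restricts the correlations.

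\begin{table}[h]
\centering
\begin{tabular}{l|lll}
Method & Quantity estimated & $B$ & Expected time\\
\hline
Direct resampling & Any bounded statistic & $V^b$ & $nV^{1+b}$\\
Theorem \ref{thm:all} & Any single-step \emph{p}-value & $V^b$, $b\le1$ & $nV^{1+b-cb^2}$\\
Theorem \ref{thm:high} & Suprathreshold statistic & $V^{1/4}$ & $nV^{1+o(1)}$\\
 & & $V$ & $nV^{5/4+o(1)}$\\
 & & $V^2$ & $nV^{2+o(1)}$
\end{tabular}
\caption{Time to reach mean squared error $1/B$ with Gaussian multipliers. The last three rows assume $t^2\ge(2-o(1))\log V$. They also hold for signs, with $B$ multiplied by $n$, if $\max_{v,i}u_{vi}^2=o(1/\log V)$.}
\label{tab:costs}
\end{table}

\section{The Signed Bootstrap}
\label{sec:signed}

\subsection{Accuracy and computing time}

The first theorem places no condition on the residuals or on the observed statistics.

\begin{theorem}[All thresholds]\label{thm:all}
There is an absolute constant $c>0$ with the following property.
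Let the multipliers be Gaussian and fix $0<b\le1$.
Given any unit vectors $u_1,\ldots,u_V$ and any $z_1,\ldots,z_V$, one can compute estimates $\hat p_1,\ldots,\hat p_V$ satisfying
\[
\max_v\,\E(\hat p_v-\tilde p_v)^2\le V^{-b}
\]
in expected time $O(nV^{1+b-cb^2})$.
\end{theorem}

For the second theorem define, for $A\ge a+d$,
\begin{equation}\label{eq:kappa}
h(d;A,a)=d-\tfrac12\Big(A-\sqrt{A^2-4ad}\Big),
\qquad
\kappa(a,b)=\max_{0\le d\le b}h(d;1+b,a).
\end{equation}
For $0<a\le1$ and $b>0$, the function $\kappa$ is continuous and satisfies
\begin{equation}\label{eq:kappafacts}
\max(0,b-a)\le\kappa(a,b)\le b-\frac{ab}{1+b},
\qquad
\kappa(1,b)=\begin{cases}b^2/4,&b\le2,\\ b-1,&b\ge2.\end{cases}
\end{equation}

\begin{theorem}[High thresholds]\label{thm:high}
Fix $0<a\le1$, $b>0$ and $\eta>0$, and let $t\ge\sqrt{2a\log V}$.
For Gaussian multipliers put $N=1$.
For signs put $N=n$ and assume $\max_{v,i}u_{vi}^2\le c_1/\log V$, where $c_1=c_1(a,b,\eta)>0$ is a sufficiently small constant.

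One can compute patterns $\Gamma^{(k)}$ and real weights $w_k$ such that, for every suprathreshold statistic $f$, the estimate $\hat f=\sum_kw_kf(\Gamma^{(k)})$ is unbiased for $\E f(\Gamma)$.
Either of the following can be achieved:
\begin{enumerate}
\item $\Var(\hat f)\le V^{-b}/N$, in expected time $O(nV^{1+\kappa(a,b)+\eta})$.
\item $\Var(\hat f)\le V^{1-5a/4}/N$, in expected time $O(nV^{1+\eta})$.
\end{enumerate}
\end{theorem}

The weighted sample does not depend on $f$, so it can be reused for many statistics.
The stated times cover producing the sample, and hence bound its expected total size.
By \eqref{eq:kappafacts}, Part 1 saves a power of $V$ for every $a>0$.
Part 2 is useful when $a>4/5$.

Taking $a$ close to one, and averaging a few runs in Part 2, gives the last three rows of Table \ref{tab:costs}.
For the PBJ, these rows cover every voxel whose unadjusted \emph{p}-value is at most $V^{-1+o(1)}$.
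For signs, the last row amounts to $V^{o(1)}$ operations per resample.

\begin{corollary}[FWER control]\label{cor:fwer}
Consider the single-step \emph{p}-values of all voxels under Theorem \ref{thm:all}, or the single-step or step-down \emph{p}-values of the voxels with $z_v>t$ under Theorem \ref{thm:high}.
Let $1/B$ be the error bound in the theorem used, and let $0<\delta<1$.
After multiplying the time by $O(\log^2(V/\delta))$, all these \emph{p}-values can be estimated to within $2B^{-1/2}$ simultaneously, with probability at least $1-\delta$.

Reject those of these voxels whose estimate is at most $\alpha-2B^{-1/2}$.
The FWER then exceeds that of the level $\alpha$ procedure based on \eqref{eq:pvalues} by at most $\delta$.
With probability at least $1-\delta$, each of these voxels with adjusted \emph{p}-value at most $\alpha-4B^{-1/2}$ is rejected.
\end{corollary}

\subsection{A signed estimate of the null distribution}
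\label{sec:design}

Fix an integer $K\ge1$ and a number $0<\gamma\le1$, and write $[K]=\{1,\ldots,K\}$.
We express the null image through independent \emph{parts} $W_j\sim P_j$:
\[
Z_v=\sum_{j=1}^KZ_v(W_j).
\]
For Gaussian multipliers, the $W_j$ are independent copies of $\xi$ and $Z_v(W_j)=K^{-1/2}W_j^Tu_v$.
For signs, we divide the subjects into blocks $I_1,\ldots,I_K$ such that
\begin{equation}\label{eq:blocks}
\sum_{i\in I_j}u_{vi}^2\le\frac{1+\gamma/2}{K}\quad\text{for all $j$ and $v$}.
\end{equation}
Then $W_j$ consists of the signs in $I_j$, and $Z_v(W_j)=\sum_{i\in I_j}\xi_iu_{vi}$.

Let $R=1$ for Gaussian multipliers, and let $R$ be the power of two in $[n,2n)$ for signs.

\begin{procedure}[Signed sample with pool size $M$]\label{proc:sample}\
\begin{enumerate}
\item For each $j\in[K]$, independently draw a \emph{base pool} $W_{j,1},\ldots,W_{j,M}$ from $P_j$. Let $\hat P_j$ be its empirical distribution.
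\item For each $T\subseteq[K]$, $i\in[M]^T$ and $r\in[R]$, draw independent \emph{fresh pools} of size $M$ from $P_j$, one for each $j\notin T$. Let $\hat P_j^{T,i,r}$ be their empirical distributions. These collections of pools are independent of the base pools and independent across $(T,i)$. Across $r$ they need only be pairwise independent.
\item For a function $F$ of the $K$ parts, set
\begin{equation}\label{eq:design}
X_{T,i,r}(F)=\int F\,d\Big\{\bigotimes_{j\in T}\delta_{W_{j,i_j}}\otimes\bigotimes_{j\notin T}\big(\hat P^{T,i,r}_j-\hat P_j\big)\Big\},
\qquad
\hat\nu(F)=\sum_T\frac1{RM^{|T|}}\sum_{i,r}X_{T,i,r}(F).
\end{equation}
\end{enumerate}
\end{procedure}

Expanding the empirical distributions expresses $\hat\nu$ as a sum of $3^KRM^K$ \emph{atoms}, each of weight $\pm1/(RM^K)$.
An atom is a tuple of $K$ parts, so it defines a null image.
Each atom has exactly the distribution $P_1\otimes\cdots\otimes P_K$.

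\begin{lemma}\label{lem:variance}
For every square-integrable $F$, we have $\E\hat\nu(F)=\E F$ and
\[
\E X_{T,i,r}(F)^2\le(2/M)^{K-|T|}\,\E F^2,
\qquad
\Var\hat\nu(F)\le\frac{3^K\,\E F^2}{RM^K}.
\]
\end{lemma}

The term $T=[K]$ in \eqref{eq:design} is a product-form estimator \citep{kuntz}.
The other terms are mixed differences, in the spirit of multi-index Monte Carlo \citep{mimc}.

\subsection{The screening procedures}
\label{sec:screen}

Let $t\ge\sqrt{2aL}$ and $a_0=a/(1+\gamma)$.
For $T\subseteq[K]$, define the \emph{energy} of voxel $v$ in the parts indexed by $T$, and its total energy, by
\[
e_{T,v}=\frac{K}{2(1+\gamma)L}\sum_{j\in T}|Z_v(W_j)|^2,
\qquad e_v=e_{[K],v}.
\]
We always write $\lambda=|T|/K$.
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:exceed}
|Z_v|>t\quad\Longrightarrow\quad
\sqrt{e_v}\ \ge\ \sqrt{\lambda e_{T,v}}+\sqrt{(1-\lambda)e_{T^c,v}}\ >\ \sqrt{a_0}.
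\end{equation}
A voxel with little energy in the parts $T$ can therefore exceed $t$ only if its total energy is unusually large.
This suggests discarding it before the fresh pools are drawn.

\begin{procedure}[Screening with cutoffs $\theta_T$]\label{proc:screen}\
\begin{enumerate}
\item Evaluate the base pools at every voxel.
\item For each $v$ and $T$, list the $i\in[M]^T$ for which the parts $(W_{j,i_j})_{j\in T}$ give $e_{T,v}\ge\theta_T$. Sort the results to obtain the set $\mathcal L_{T,i}$ of candidate voxels for each $(T,i)$.
\item For each nonempty $\mathcal L_{T,i}$, generate its fresh pools and evaluate them at the voxels in $\mathcal L_{T,i}$.
\item For each $v\in\mathcal L_{T,i}$ and each $r$, list the atoms of $X_{T,i,r}$ with $e_v>a_0$. Keep those with $|Z_v|>t$, record $Z_v$ and the energies, and sort by atom.
\end{enumerate}
\end{procedure}

For each atom of $X_{T,i,r}$, this yields its pattern restricted to $\mathcal L_{T,i}$.
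Empty restricted patterns are not written down.
The listing steps use the decoding method for product codes from nearest neighbor search \citep{becker}.
Related hashing methods accelerate kernel sums \citep{charikar}.

To prove Theorem \ref{thm:high}, we correct for the discarded voxels in two ways.
Part 1 uses a multilevel sum \citep{giles} over caps on the total energy.
Part 2 uses a small additional sample with no screening.

Theorem \ref{thm:all} needs a further step, because with strong correlations the maximum may be far below $\sqrt L$.
We screen differences between nearby voxels in place of the voxels themselves.
Recentering at dense clusters is familiar from data-dependent hashing \citep{andoni}.

\begin{procedure}[Maximum of a null image, with batch size $s$]\label{proc:max}
Steps 1 and 2 are performed once. Steps 3 and 4 are performed for each image.
\begin{enumerate}
\item Split the voxels into $\lceil V/s\rceil$ batches of size at most $s$. In each batch keep only a maximal subset whose vectors $u_v$ are at pairwise distance at least $V^{-4}$.
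\item Put $k=\lceil\sqrt s\rceil$. Within each batch, find a smallest closed ball that is centered at a remaining vector and contains at least $k$ remaining vectors. Remove its center and $k-1$ other vectors in it to form a \emph{cell}, with the radius of that ball. Repeat until fewer than $k$ vectors remain, and make each of those a cell of radius zero. Let $\pi(v)$ be the center of the cell containing $v$.
\item Call $v$ \emph{irregular} if $|Z_v-Z_{\pi(v)}|>t\,|u_v-u_{\pi(v)}|$. Given the irregular voxels, compute the maximum $H$ of $|Z_v|$ over all centers and irregular voxels.
\item Evaluate all voxels in each cell whose center $w$ and radius $\rho$ satisfy $|Z_w|+\rho t>H$. Return the largest value found.
\end{enumerate}
\end{procedure}

Every kept voxel that is not evaluated has $|Z_v|\le H$, so the output is the exact maximum over the kept voxels.
The irregular voxels are given by the pattern of the unit vectors
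\begin{equation}\label{eq:probes}
(u_v-u_{\pi(v)})/|u_v-u_{\pi(v)}|,\qquad v\ne\pi(v),
\end{equation}
so Procedure \ref{proc:screen} can be used to find them.
Step 4 is cheap because a separated set has few near-maximizers in a Gaussian direction, regardless of its dimension or diameter (Lemma \ref{lem:near}).

\section{Discussion}
\label{sec:discussion}

The null distribution of the PBJ maximum can be computed to the accuracy of $B=V^b$ resamples with far fewer than $VB$ voxel evaluations.
This needs no smoothness, sparsity or low-rank structure in the images.
Near the Bonferroni threshold, the accuracy of polynomially many resamples costs almost as little as reading the data.

These are results about computation.
They approximate the \emph{p}-values in \eqref{eq:pvalues} and do not change the statistical error of the PBJ.
The guarantees are additive, so importance sampling remains the appropriate tool for extremely small \emph{p}-values.
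Permutation tests are not covered, because a permutation statistic does not split into independent parts in the required way.

For Gaussian multipliers, each voxel evaluation still costs $O(n)$.
The time in Theorem \ref{thm:all} is of smaller order than $VB$ only when $n=o(V^{cb^2})$, and fast matrix multiplication may be preferable for larger $n$.
For signs, Part 1 of Theorem \ref{thm:high} improves on $VB$ by a power of $V$ whenever its assumptions hold and $\eta$ is small.

The constants grow exponentially in $K$, and the value of $c$ given by the proof is very small.
We have not implemented the procedures and do not claim a speedup at present image sizes.
We also do not claim that the exponents are optimal.
In particular, we do not know the largest $B$ attainable in time $nV^{1+o(1)}$.

\pagebreak
\begin{center}
\textbf{\large Supplementary material}
\end{center}
\setcounter{equation}{0}
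\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary proofs}

We first establish the variance and the cost of the signed sample.
We then prove Theorem \ref{thm:high}, Theorem \ref{thm:all} and Corollary \ref{cor:fwer}, in that order.

\subsection{Variance of the signed sample}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
Condition on the base pools.
Each fresh empirical distribution has mean $P_j$, and they are independent across $j$.
The conditional mean of $\hat\nu$ is therefore
\begin{equation}\label{eq:identity}
\sum_{T\subseteq[K]}\ \bigotimes_{j\in T}\hat P_j\otimes\bigotimes_{j\notin T}(P_j-\hat P_j)
=\bigotimes_{j=1}^KP_j .
\end{equation}
This proves unbiasedness, and shows that the conditional mean is constant.

For $j\notin T$ and any random function $G$ independent of the base and fresh pools of part $j$,
\[
\E\Big\{\int G\,d\big(\hat P_j^{T,i,r}-\hat P_j\big)\Big\}^2
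=\frac2M\,\E\,\Var_{P_j}(G)\le\frac2M\,\E\int G^2\,dP_j .
\]
Applying this to one index $j\notin T$ at a time gives the bound on $\E X_{T,i,r}(F)^2$.

Given the base pools, the variables $X_{T,i,r}(F)$ are pairwise independent.
Since the conditional mean of $\hat\nu(F)$ is constant, its variance equals its expected conditional variance. Hence
\[
\Var\hat\nu(F)\le\sum_T\frac{(2/M)^{K-|T|}}{RM^{|T|}}\,\E F^2=\frac{3^K\,\E F^2}{RM^K}.\qedhere
\]
\end{proof}

\subsection{Cost of screening}

\begin{lemma}[Energy tails]\label{lem:tail}
For signs, suppose $\max u_{vi}^2\le c_1/L$, with $c_1$ sufficiently small in terms of $K$ and $\gamma$.
Then blocks satisfying \eqref{eq:blocks} can be found in expected time $O(nV)$.
For both kinds of multipliers, with $D=\{2(1+1/\gamma)\}^{mK/2}$,
\begin{equation}\label{eq:tail}
\P(e_{T,v}\ge y)\le DV^{-y}\qquad\text{for all $T$, $v$ and $y\in\R$}.
\end{equation}
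\end{lemma}

\begin{proof}
Assign subjects to blocks independently and uniformly.
Since $\sum_iu_{vi}^4\le c_1/L$, Hoeffding's inequality bounds the probability that a given pair $(j,v)$ violates \eqref{eq:blocks} by $\exp\{-\gamma^2L/(2K^2c_1)\}$.
For small $c_1$ this is at most $1/(2KV)$.
We check \eqref{eq:blocks} in time $O(nV)$ and redraw if necessary. The blocks are then held fixed.

Put $\tau=K/(1+\gamma)$, so that $V^{e_{\{j\},v}}=\exp\{\tau|Z_v(W_j)|^2/2\}$.
For Gaussian multipliers its mean is $(1+1/\gamma)^{m/2}$.
For signs, let $\sigma^2$ be the left side of \eqref{eq:blocks} and let $g$ be an independent standard normal variable. Then
\[
\E e^{\tau Z_v(W_j)^2/2}=\E e^{\sqrt\tau\,gZ_v(W_j)}\le\E e^{\tau\sigma^2g^2/2}=(1-\tau\sigma^2)^{-1/2}\le\{2(1+1/\gamma)\}^{1/2}.
\]
Independence of the parts and Markov's inequality give \eqref{eq:tail}.
\end{proof}

\begin{lemma}[Screening time]\label{lem:cost}
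If $\log M=O(L)$, Procedure \ref{proc:screen} can be performed in expected time
\[
O\Big(nL\Big\{MV+M\sum_TM^{|T|}V^{1-\theta_T}+M^KV^{1-a_0}\Big\}\Big).
\]
The same bound holds when there are fewer than $V$ input vectors.
\end{lemma}

\begin{proof}
\emph{Listing.}
Suppose we have at most $K$ lists of at most $2M$ numbers, and want all selections of one number per list whose sum passes a given bound.
Sort the lists in decreasing order and search depth first.
Stop scanning a list when the partial sum, plus the largest entries of the later lists, fails the bound.
Every branch entered contains an output, so the time is $O(ML)$ plus $O(1)$ per output.
Energies are additive over parts, so this applies to Steps 2 and 4.

\emph{Evaluating fresh pools.}
For Gaussian multipliers, one fresh part is evaluated at one voxel in time $O(n)$.
For signs, identify $[R]$ with a vector space over $\mathbb F_2$.
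For each slot of a fresh pool and each subject $l$ in its block, draw an independent uniform sign $\sigma_l$ and an independent uniform vector $\omega_l$ in this space.
Give subject $l$ the sign $\sigma_l(-1)^{\langle\omega_l,r\rangle}$ in replicate $r$.
For $r\ne r'$ the two signs are independent and uniform, so the replicates are pairwise independent.
This is the standard construction used by \citet{gl}.

To evaluate that slot at voxel $v$ for all $r$, add the numbers $\sigma_lu_{vi}$, where $i$ is the index of subject $l$, into an array indexed by $\omega_l$.
Then apply a fast Walsh--Hadamard transform.
This takes time $O(n+R\log R)=O(nL)$.
Thus, for both kinds of multipliers, generating and evaluating the fresh pools and sorting their energies costs $O(nLM)$ per member of a candidate set.

\emph{Counting.}
Step 1 and the initial sorting in Step 2 cost $O(nLMV)$.
By \eqref{eq:tail},
\[
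\E\sum_i|\mathcal L_{T,i}|\le DM^{|T|}V^{1-\theta_T}.
\]
Each atom has the distribution of a null image, so Step 4 lists at most $3^KRM^KDV^{1-a_0}$ voxel--atom pairs in expectation.
All arrays have size polynomial in $V$, so sorting costs $O(L)$ per entry.
Since $R\le2n$, the bound follows.
\end{proof}

\begin{lemma}[Discarded voxels]\label{lem:geometry}
Suppose $|Z_v|>t$, and let $T\subseteq[K]$.
\begin{enumerate}
\item If $d\ge0$ and $e_v\le A-d$, then $e_{T,v}\ge\lambda d-h(d;A,a_0)$.
\item If $e_{T,v}<\lambda a_0/4$, then $e_v>a_0+\lambda a_0/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=(\sqrt\lambda,\sqrt{1-\lambda})^T$, $w=(\sqrt{e_{T,v}},\sqrt{e_{T^c,v}})^T$ and $x=\langle p,w\rangle$.
Then $|w|^2=e_v$, and $x^2>a_0$ by \eqref{eq:exceed}.

For Part 1, the number $\lambda d-e_{T,v}$ is a diagonal entry of $d\,pp^T-ww^T$.
This matrix has trace $d-e_v$ and determinant $-d(e_v-x^2)$, so its largest eigenvalue is $h(d;d+e_v,x^2)$.
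The function $h(d;A,a)$ is nonincreasing in $a$ and nondecreasing in $A$.
The eigenvalue is therefore at most $h(d;A,a_0)$.

For Part 2, let $y=\sqrt{\lambda e_{T^c,v}}-\sqrt{(1-\lambda)e_{T,v}}$.
Then $x^2+y^2=e_v$ and
\[
\sqrt{1-\lambda}\,y=\sqrt\lambda\,x-\sqrt{e_{T,v}}>\tfrac12\sqrt{\lambda a_0}.
\]
Hence $y^2>\lambda a_0/4$.
\end{proof}

We also record the properties of $h$ used in \eqref{eq:kappafacts}.
Let $A\ge a+d$ and $q=\sqrt{A^2-4ad}$.
Then $|A-2a|\le q\le A$ and $A-q=4ad/(A+q)$, which gives
\begin{equation}\label{eq:hbounds}
d-a\le h(d;A,a)\le d(1-a/A).
\end{equation}
Direct substitution gives $h=\{(A-a)^2-(q-a)^2\}/(4a)$.
When $a=1$ and $A=1+b$, the number $q$ ranges over $[\,|1-b|,1+b\,]$ as $d$ ranges over $[0,b]$.
Taking $q$ as close to one as possible yields the formula for $\kappa(1,b)$.

\subsection{High thresholds}

\begin{proof}[Proof of Theorem \ref{thm:high}, Part 1]
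For $\ell=0,\ldots,K$, let $x_\ell=\ell b/K$ and $d_\ell=b-x_\ell$.
For $\ell<K$, let $\Gamma_\ell$ be the restriction of $\Gamma$ to voxels with $e_v\le1+x_\ell$.
Put $\Gamma_{-1}=\emptyset$ and $\Gamma_K=\Gamma$. Then
\[
f(\Gamma)=\sum_{\ell=0}^KF_\ell,\qquad F_\ell=f(\Gamma_\ell)-f(\Gamma_{\ell-1}).
\]
For $\ell\ge1$, the term $F_\ell$ vanishes unless some voxel has $e_v>1+x_{\ell-1}$.
By \eqref{eq:tail} and a union bound,
\[
\E F_\ell^2\le4DV^{-x_\ell+b/K}.
\]
This inequality also holds trivially for $\ell=0$.

Estimate each $\E F_\ell$ by an independent signed sample with pool size $M_\ell=\lceil V^{d_\ell/K}\rceil$.
By Lemma \ref{lem:variance}, the sum of the estimates is unbiased and has variance $O(V^{-b+b/K}/R)$.

Let $\kappa_0=\kappa(a_0,b)$, and screen level $\ell$ with cutoffs $\theta_T=\lambda d_\ell-\kappa_0$.
For $\ell<K$, a voxel in $\Gamma_\ell$ has $e_v\le(1+b)-d_\ell$, so it is a candidate by Part 1 of Lemma \ref{lem:geometry}.
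For $\ell=K$, all cutoffs are nonpositive, so every voxel is a candidate.
Procedure \ref{proc:screen} therefore recovers $\Gamma_\ell$ and $\Gamma_{\ell-1}$ exactly for every atom.
Output the first with the atom's weight and the second with the opposite weight, omitting empty patterns.
This output does not depend on $f$.

We have $M_\ell^{|T|}=O(V^{\lambda d_\ell})$, and $d_\ell-a_0\le\kappa_0$ by \eqref{eq:kappafacts}.
Lemma \ref{lem:cost} bounds the expected time by $O(nLV^{1+\kappa_0+b/K})$.
Averaging $O(V^{b/K})$ independent runs reduces the variance to at most $V^{-b}/R\le V^{-b}/N$.
The total expected time is $O(nLV^{1+\kappa_0+2b/K})$.
Finally, choose $\gamma$ small and $K$ large, so that $\kappa_0+2b/K<\kappa(a,b)+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}, Part 2]
Let $d=a_0/4$, $M=\lceil V^{d/K}\rceil$ and $\theta_T=\lambda d$.
Write $F=f(\Gamma)$, and let $F_T$ be $f$ applied to the restriction of $\Gamma$ to voxels with $e_{T,v}\ge\theta_T$.
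By \eqref{eq:exceed}, \eqref{eq:tail} and Part 2 of Lemma \ref{lem:geometry},
\begin{equation}\label{eq:remainder}
\E F_T^2\le DV^{1-a_0},\qquad \E(F-F_T)^2\le4DV^{1-a_0-\lambda d}.
\end{equation}

For each $T$ and $r$, draw an independent uniform index $i(T,r)\in[M]^T$.
For each $T$, draw one further family of fresh pools, pairwise independent across $r$ and independent of everything else.
Define $X'_{T,r}$ as in \eqref{eq:design}, using these fresh pools, the same base pools and the index $i(T,r)$.
Our estimate is
\[
\sum_T\frac1{RM^{|T|}}\sum_{i,r}X_{T,i,r}(F_T)\ +\ \sum_T\frac1R\sum_rX'_{T,r}(F-F_T).
\]
Given the base pools, the two contributions for a given $T$ have total mean equal to the $T$th summand of \eqref{eq:identity} applied to $F$.
The estimate therefore has constant conditional mean $\E F$.
Its terms are conditionally pairwise independent.
The second moment bound in Lemma \ref{lem:variance} applies to $X'_{T,r}$ as well.
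By \eqref{eq:remainder}, the variance is at most
\[
\frac{3^KDV^{1-a_0}}{RM^K}+\frac{4D}R\sum_T(2/M)^{K-|T|}V^{1-a_0-\lambda d}
=O\big(V^{1-5a_0/4}/R\big).
\]

Procedure \ref{proc:screen} gives the patterns in the first sum.
By Lemma \ref{lem:cost} and $d<a_0$, this takes expected time $O(nLMV)$.

For the second sum, evaluate the further fresh pools at all voxels, and list the atoms with $e_v>a_0$ as in Step 4.
As in the proof of Lemma \ref{lem:cost}, this costs $O(nLMV)$ plus $O(L)$ per listed pair.
The expected number of listed pairs is $O(RM^KV^{1-a_0})=O(nV)$.
This gives both the full and the restricted pattern of every atom, without reference to $f$.

Averaging $O(V^{5(a-a_0)/4})$ independent runs gives the required variance.
The total expected time is $O(nLV^{1+d/K+5(a-a_0)/4})$, which is $O(nV^{1+\eta})$ for small $\gamma$ and large $K$.
\end{proof}

\subsection{Near-maximizers of a Gaussian image}

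Let $\mathcal N(Q,Q')$ be the least number of translates of $Q'$ needed to cover $Q$, and let $Q^\circ$ be the polar of $Q$.
We use the duality theorem of \citet{ams}.
It states that there are absolute constants $\omega>0$ and $0<c_0\le1$ such that, for every origin-symmetric convex body $Q$ in a Euclidean space with unit ball $\mathbb B$,
\begin{equation}\label{eq:ams}
\mathcal N(\mathbb B,\omega Q^\circ)\ge\mathcal N(Q,\mathbb B)^{c_0}.
\end{equation}

\begin{lemma}\label{lem:near}
There is an absolute constant $C_0\ge1$ with the following property.
Let $u_1,\ldots,u_J$ be unit vectors at pairwise distance at least $\rho>0$, and let the multipliers be Gaussian.
For every $\mu>0$,
\[
\E\,\#\Big\{v\le J:|Z_v|\ge\max_{w\le J}|Z_w|-\mu\Big\}\le C_m\,J^{1-c_0/4}\exp\Big(\frac{C_0\mu^2}{4\rho^2}\Big),
\]
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $g$ and $g'$ be independent standard Gaussian vectors in $\R^n$.

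\emph{Step 1: a small-ball bound.}
Let $Q$ be an origin-symmetric compact convex set containing $J'$ points at pairwise distance at least $\rho$. We claim that
\begin{equation}\label{eq:smallball}
\P\Big(\sup_{x\in Q}\langle g',x\rangle\le3\mu\Big)\le(J')^{-c_0}e^{C_0\mu^2/\rho^2}.
\end{equation}
We combine \eqref{eq:ams} with the standard shifting argument \citep[see][]{kuelbs}.
The claim is trivial if $J'=1$. Otherwise, work in the span of $Q$.

We have $\mathcal N(3Q/\rho,\mathbb B)\ge J'$.
So \eqref{eq:ams} gives $\mathcal N(\mathbb B,\varepsilon Q^\circ)\ge(J')^{c_0}$, where $\varepsilon=\omega\rho/3$.
A maximal packing then provides at least $(J')^{c_0}$ points $y_l\in\mathbb B$ for which the sets $y_l+(\varepsilon/2)Q^\circ$ are disjoint.

Scaling by $\tau=6\mu/\varepsilon$ shows that the sets $\tau y_l+3\mu Q^\circ$ are disjoint.
Translating a symmetric set by $y$ multiplies its Gaussian measure by at least $e^{-|y|^2/2}$.
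Hence the Gaussian measure of $3\mu Q^\circ$ is at most $(J')^{-c_0}e^{\tau^2/2}$.
This is \eqref{eq:smallball}, with $C_0=\max(1,162/\omega^2)$.

\emph{Step 2: linear images.}
Let $q_v$ be the probability that $\langle g,u_w-u_v\rangle\le\mu$ for all $w\le J$.
The vectors $(g\pm g')/\sqrt2$ are independent and standard Gaussian.
So $q_v^2$ is the probability of the event
\[
\mathcal E_v=\big\{\langle g,u_w-u_v\rangle+|\langle g',u_w-u_v\rangle|\le\sqrt2\,\mu\ \text{ for all }w\le J\big\}.
\]
Condition on $g$, and let $\mathcal H$ be the set of $w$ with $\langle g,u_w\rangle\ge\max_l\langle g,u_l\rangle-\sqrt2\,\mu$.
On $\mathcal E_v$ we have $v\in\mathcal H$.
Also, for every $w\in\mathcal H$ we have $\langle g,u_w-u_v\rangle\ge-\sqrt2\,\mu$, so on $\mathcal E_v$
\[
|\langle g',u_w-u_v\rangle|\le2\sqrt2\,\mu\le3\mu.
\]
Apply \eqref{eq:smallball} to the convex hull of $\{\pm(u_w-u_v):w\in\mathcal H\}$, with $J'=|\mathcal H|$.
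Summing over $v\in\mathcal H$ and averaging over $g$ gives
\begin{equation}\label{eq:squares}
\sum_vq_v^2\le e^{C_0\mu^2/\rho^2}\,\E|\mathcal H|^{1-c_0}\le e^{C_0\mu^2/\rho^2}J^{1-c_0}.
\end{equation}

\emph{Step 3: norms.}
Fix $v$, and put $\tilde g=\xi Z_v/|Z_v|$.
Its component along $u_v$ is $|Z_v|$, which has the $\chi_m$ distribution.
Its projection onto $u_v^\perp$ is an independent standard Gaussian vector, because $\xi-u_vZ_v^T$ is independent of $Z_v$.
The density of $\tilde g$ relative to the standard Gaussian law at a point $x$ is therefore proportional to $\langle x,u_v\rangle^{m-1}I(\langle x,u_v\rangle>0)$.
Its $L^2$ norm $C_m$ depends only on $m$.

If $|Z_v|\ge\max_w|Z_w|-\mu$, then $\langle\tilde g,u_w\rangle\le|Z_w|\le\langle\tilde g,u_v\rangle+\mu$ for all $w$.
By the Cauchy--Schwarz inequality, this event has probability at most $C_mq_v^{1/2}$.
H\"older's inequality gives $\sum_vq_v^{1/2}\le J^{3/4}(\sum_vq_v^2)^{1/4}$, and \eqref{eq:squares} completes the proof.
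\end{proof}

\subsection{All thresholds}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume that $V$ exceeds a constant depending on $b$ and $m$, since direct resampling handles the other cases. Set
\[
s=\lceil V^{b/4}\rceil,\quad a=\frac{c_0b}{1152\,C_0},\quad t=\sqrt{2aL},\quad\gamma=1,\quad K=\lceil24/a\rceil,\quad M=\lceil6V^{b/K}\rceil .
\]
Then $a_0=a/2$.
The algorithm has four stages.
\begin{enumerate}
\item Perform Steps 1 and 2 of Procedure \ref{proc:max}.
\item Draw the complete signed sample, and apply Procedure \ref{proc:screen} to the vectors \eqref{eq:probes} with cutoffs $\theta_T=\lambda b-b+ab/12$.
\item For every atom, perform Steps 3 and 4 of Procedure \ref{proc:max}, using the irregular voxels found by screening.
\item Let $\hat p_v$ be the total weight of the atoms whose computed maximum is at least $z_v$, truncated to $[0,1]$.
\end{enumerate}

\emph{Screening rarely misses a voxel.}
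Let $\mathcal G$ be the event that every vector in \eqref{eq:probes} has total energy at most $5$ in every atom.
There are $O(V^b)$ atoms, so \eqref{eq:tail} gives $\P(\mathcal G^c)=O(V^{-3})$.
With $d=b$ and $A=b+5\le6$, inequality \eqref{eq:hbounds} gives $h(d;A,a_0)\le b-ab/12$.
By Part 1 of Lemma \ref{lem:geometry}, screening finds all irregular voxels in all atoms on $\mathcal G$.
Every computed maximum is then the exact maximum over the kept voxels.

\emph{Error.}
Each voxel $v$ dropped in Step 1 of Procedure \ref{pr_max} has a kept voxel $v'$ with $|u_v-u_{v'}|<V^{-4}$.
The $\chi_m$ density is bounded, so for every $z$,
\[
\P(|Z_v|\ge z>|Z_{v'}|)\le\P(z\le|Z_v|\le z+V^{-2})+\P(|Z_v-Z_{v'}|>V^{-2})=O(V^{-2}).
\]
Dropping voxels therefore changes each tail probability of the maximum by $O(V^{-1})$.
With exact maxima, Lemma \ref{lem:variance} bounds the variance by $(3/M)^K\le V^{-b}/2$.
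Truncation does not increase the error, and it bounds the squared error by one on $\mathcal G^c$. Thus
\[
\E(\hat p_v-\tilde p_v)^2\le V^{-b}/2+O(V^{-2})+O(V^{-3})\le V^{-b}.
\]

\emph{Work for one image.}
Consider Procedure \ref{proc:max} on a single null image, with the irregular voxels given correctly.
There are $O(V/\sqrt s)=O(V^{1-b/8})$ centers.
The expected number of irregular voxels is at most $V\,\P(\chi^2_m>2aL)=O(V^{1-a/2})$.
It remains to count the other voxels evaluated in Step 4.

Fix a batch.
Its nonzero cell radii lie in $[V^{-4},2]$, so they fall into $O(L)$ dyadic intervals $[\rho,2\rho)$.
Fix one interval, and let $\mathcal U$ be the union of the cells of the batch with radii in it.
Every $w\in\mathcal U$ satisfies $|Z_w|\le H+2\rho t$.
If $v\in\mathcal U$ is not irregular and its cell is evaluated in Step 4, then $|Z_v|>H-4\rho t$.
Any such $v$ therefore satisfies
\begin{equation}\label{eq:nearmax}
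|Z_v|\ge\max_{w\in\mathcal U}|Z_w|-6\rho t .
\end{equation}

When the first cell of $\mathcal U$ was formed, all of $\mathcal U$ remained, and the smallest admissible ball had radius at least $\rho$.
So each vector in $\mathcal U$ has fewer than $k$ vectors of $\mathcal U$ at distance less than $\rho$ from it.
Greedy coloring divides $\mathcal U$ into at most $k$ classes, each with pairwise distances at least $\rho$.
These classes do not depend on the null image.

Apply Lemma \ref{lem:near} to each class with $\mu=6\rho t$, so that $\mu^2/\rho^2=72aL$.
By concavity, the expected number of voxels in $\mathcal U$ satisfying \eqref{eq:nearmax} is at most
\[
C_m\,k\,(s/k)^{1-c_0/4}\,V^{18C_0a}=O\big(s^{1-c_0/8}V^{c_0b/64}\big).
\]
Summing over the dyadic intervals and the batches gives $O(LV^{1-c_0b/64})$.
Since $a/2<c_0b/64$, the expected time for one image is $O(nV^{1-a/2})$.

\emph{Total time.}
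Forming the cells of one batch takes time $O(ns^2+s^3)$, so the first stage takes $O(nV^{1+b/2})$.

Drawing all pools and forming the multipliers of all atoms takes $O(nM^K)=O(nV^b)$.
By Lemma \ref{lem:cost} and $b/K\le ab/24$, screening takes expected time
\[
O\big(nL\{V^{1+b+b/K-ab/12}+V^{1+b-a/2}\}\big)=O\big(nLV^{1+b-ab/24}\big).
\]

On $\mathcal G$, the third stage does exactly the work it would do if the irregular voxels were given correctly.
Each atom has the distribution of a null image, so by linearity that work has expectation $O(nV^{1+b-a/2})$.
The event $\mathcal G^c$ adds at most $O(nV^{1+b})\,\P(\mathcal G^c)=O(n)$ to the expected time.

The fourth stage takes $O(VL)$ by sorting.
The total is $O(nV^{1+b-ab/25})$, which proves the theorem with $c=c_0/(28800\,C_0)$.
\end{proof}

\subsection{Adjusted \emph{p}-values}

\begin{proof}[Proof of Corollary \ref{cor:fwer}]
Theorem \ref{thm:all} returns all of its estimates directly.
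Under Theorem \ref{thm:high}, the single-step estimates follow from sorting the maxima of the weighted patterns.

For the step-down estimates, fix a pattern.
The indices $k$ with $z_k>t$ and $\max_{w\le k}|Z_w|\ge z_k$ form the union, over voxels $w$ in the pattern, of the intervals $\{k\ge w:t<z_k\le|Z_w|\}$.
We find these intervals by binary search, merge them, and add the weight of the pattern to a difference array.
This costs $O(L)$ per entry of the sample and gives estimates of all the required probabilities in \eqref{eq:pvalues}.

By Markov's inequality, each estimate has error greater than $2B^{-1/2}$ with probability at most $1/4$.
Take the median of $O(\log(V/\delta))$ independent runs.
By Hoeffding's inequality and a union bound, all errors are then at most $2B^{-1/2}$ with probability at least $1-\delta$.
The maximum over $k\ge v$ in \eqref{eq:pvalues} preserves this bound.

On this event, every rejected voxel has adjusted \emph{p}-value at most $\alpha$, and every voxel considered with adjusted \emph{p}-value at most $\alpha-4B^{-1/2}$ is rejected.
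The event has conditional probability at least $1-\delta$ given the data, which proves the statement about the FWER.
\end{proof}

\end{document}
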